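# Generic linear convergence of the SVD-based algorithm for orthogonal low-rank tensor approximation under conditions on the format

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Chu proved that their SVD-based algorithm for orthogonal low-rank approximation converges for almost all tensors, provided that all limit points of the iteration satisfy a spectral gap condition and a rank condition. We replace these conditions by inequalities on the size of the problem. Consider tensors of size $I_1\times\cdots\times I_k$ with $I_1I_2>\sum_{i\ge3}(I_i-1)$, approximated with rank $R\ge2$ and $\mu$ orthonormal factor matrices, $2\le\mu\le k-2$. Suppose that either $\mu=2$ and $R\le\min_iI_i$, or $\mu\ge3$ and $\min_iI_i>225kR^4\ln^2(2R)$. Then, for every tensor outside a proper algebraic set, the unmodified algorithm converges R-linearly to a stationary point from every starting point, and both conditions hold automatically. For $3\le\mu\le k-2$ and generic tensors of arbitrary size, we obtain the same conclusion from $\mu-2$ rank conditions along a single subsequence.

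**Key words.** tensor, orthogonal low-rank approximation, singular value decomposition, polar decomposition, linear convergence

**AMS subject classifications.** 15A69, 14P10, 65F99, 90C26

## 1. Introduction

A tensor need not have a best approximation of a given rank, but it does once a factor matrix is required to have orthonormal columns. Given $T\in\mathbb R^{I_1\times\cdots\times I_k}$, the orthogonal low-rank approximation problem is to minimize

$$\Big\|T-\sum_{r=1}^R\lambda_rH_r\Big\|_F^2,\qquad H_r=\bigotimes_{i=1}^k\mathbf u_r^{(i)},$$

over scalars $\lambda_r$ and unit vectors $\mathbf u_r^{(i)}$, where the last $\mu$ matrices $U^{(i)}=[\mathbf u_1^{(i)},\dots,\mathbf u_R^{(i)}]$ have orthonormal columns. Since the $H_r$ are orthonormal, an equivalent problem is

$$\max\ f=\sum_{r=1}^R\lambda_r^2,\qquad \lambda_r=\langle T,H_r\rangle. \tag{1.1}$$

Chen and Saad [2] studied an alternating method for $\mu=k$ under a full rank hypothesis. Wang, Chu, and Yu [9] proved convergence of alternating least squares (ALS) for almost all tensors when $\mu=1$, and asked what happens with more orthonormal factors.

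Guan and Chu [4] proposed an algorithm that updates the unconstrained factors two at a time by SVDs, and the orthonormal factors by polar decompositions. Their main result [4, Theorem 4.4] gives convergence of the iterates for almost all tensors under the following hypothesis.

*Assumption A.* Along every convergent subsequence of iterates, the matrices passed to the SVD have limits with a simple largest singular value, and the matrices passed to the polar decomposition have limits of full column rank.

This hypothesis concerns the run of the algorithm, so it cannot be checked beforehand. In [4, section 6] the authors ask for a theory that guarantees it.

Later work either changes the iteration or keeps a hypothesis of this type. Yang [10] proved convergence for all tensors of a perturbed ALS method, and convergence of unperturbed ALS under a rank condition at one limit point. Hu and Ye [5, 6, 11] obtained generic linear convergence for methods with proximal corrections and truncation. The recent analysis of uncorrected polar iterations by Li, Wang, and Yang [7, Theorem 4.1] again uses rank conditions at a limit point. The difficulty is that a block update which is not unique may move a long way without changing $f$. Cyclic block methods can in general cycle among nonstationary points [8].

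We study the algorithm of [4] without modification. Throughout the paper,

$$R\ge2,\qquad \mu\ge2,\qquad m:=k-\mu\ge2,\qquad I_i\ge2\ \ (i\le m),\qquad I_\ell\ge R\ \ (\ell>m).$$

Thus there are several orthonormal factors and at least one SVD update. Put $\nu=1+\sum_{i\le m}(I_i-1)$, and consider the conditions

$$\mu=2\quad\text{and}\quad R<2\nu, \tag{1.2}$$

$$\mu\ge3\quad\text{and}\quad \min_iI_i>225\,kR^4\ln^2(2R), \tag{1.3}$$

$$I_1I_2>\sum_{i=3}^k(I_i-1). \tag{1.4}$$

The inequality in (1.2) holds whenever $R\le\min_iI_i$. A statement holds for *generic* $T$ if it holds outside a proper algebraic subset. Our results, collected in Theorem 4.7, are as follows.

- Under (1.4) and either (1.2) or (1.3), for generic $T$, every run converges R-linearly to a nondegenerate stationary point and satisfies Assumption A. The exceptional set does not depend on the starting point or on how ties are broken. No dimension has to dominate the others.
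- If (1.4) is dropped, the only other possibility is that $\min_r|\lambda_r|$ tends to zero.
- For $\mu\ge3$ and generic $T$ of any size, the singular value half of Assumption A is unnecessary. The rank half is needed for only $\mu-2$ factors and one subsequence.

The proofs count dimensions. Such counts are applied to stationary points in [6, 11], and generic nondegeneracy of stationary points goes back to [5, 11]. Here we apply them to limits of whole stretches of the iteration, which are not known to be stationary. We also use the observation of Grippo and Sciandrone [3] that a limit point of a cyclic method is optimal in two consecutive blocks without any uniqueness hypothesis.

Section 2 contains notation and tools, and section 3 recalls the algorithm. Convergence is proved in section 4. Section 5 gives examples, and section 6 lists the cases left open.

## 2. Preliminaries

Modes $1,\dots,m$ are called *free*, and the others *orthogonal*. The feasible set $\mathcal M$ of (1.1) is a product of spheres and Stiefel manifolds. We call its points *states*, and the numbers $\lambda_r(x)$ the *weights* of the state $x$.

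Let $\mathscr T_i:\bigotimes_{j\ne i}\mathbb R^{I_j}\to\mathbb R^{I_i}$ be contraction with $T$. At a given state define

$$\mathbf w_r^{(i)}=\bigotimes_{j\ne i}\mathbf u_r^{(j)},\qquad \mathbf v_r^{(i)}=\mathscr T_i\mathbf w_r^{(i)},\qquad A^{(i)}=[\lambda_1\mathbf v_1^{(i)},\dots,\lambda_R\mathbf v_R^{(i)}].$$

Let $C_r^{(\ell)}\in\mathbb R^{I_\ell\times I_{\ell+1}}$ be the contraction of $T$ with all $\mathbf u_r^{(j)}$, $j\ne\ell,\ell+1$. A *singular pair* of a matrix $C$ for the value $\lambda$ is a pair of unit vectors with $C\mathbf b=\lambda\mathbf a$ and $C^\top\mathbf a=\lambda\mathbf b$.

The Euclidean gradient of $f$ with respect to $U^{(i)}$ is $2A^{(i)}$. An orthogonal mode $\ell$ is *critical* at $x$ if $A^{(\ell)}=U^{(\ell)}S$ with $S$ symmetric. A state with positive weights is stationary exactly when all orthogonal modes are critical and $\mathbf v_r^{(i)}=\lambda_r\mathbf u_r^{(i)}$ in all free modes.

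**Lemma 2.1.** *Let $\mathcal P$ be a semialgebraic set of dimension at most $d$, and let $\mathcal Z\subset\mathcal P\times\mathbb R^{I_1\times\cdots\times I_k}$ be semialgebraic. Suppose that each nonempty fiber $\mathcal Z_\omega$, $\omega\in\mathcal P$, lies either in an affine space of codimension greater than $d$, or in a proper algebraic subset of an affine space of codimension at least $d$. Then a generic tensor belongs to no fiber.*

*Proof.* Put $n=I_1\cdots I_k$. The fibers have dimension at most $n-d-1$, so $\dim\mathcal Z\le n-1$ by semialgebraic triviality [1, section 9.3]. Neither projection nor Zariski closure increases dimension [1, section 2.8]. ∎

All sets to which we apply this lemma are defined by first-order formulas, and so are semialgebraic.

**Lemma 2.2.** *Suppose that a family of rank-one tensors has linearly independent factors in each of two modes. Then a linear combination with at least two nonzero coefficients is neither zero nor of rank one.*

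*Proof.* Flatten the combination into a matrix so that the two modes are on different sides. Its rank is the number of nonzero coefficients. ∎

The next identity underlies the polar error bounds in [5, 10].

**Lemma 2.3.** *Let $U,U'$ have orthonormal columns, and let $A=U'S$ with $S$ symmetric positive semidefinite. Then $2\langle U'-U,A\rangle=\|(U'-U)S^{1/2}\|_F^2$.*

*Proof.* Both sides equal $2\operatorname{tr}S-2\operatorname{tr}(U^\top U'S)$. ∎

## 3. The algorithm for orthogonal low-rank approximation

The free modes are covered by $q=\lceil m/2\rceil$ *pairs*. These are $(1,2),(3,4),\dots,(m-1,m)$ for even $m$, and $(1,2),\dots,(m-2,m-1),(m-1,m)$ for odd $m$.

**Algorithm 1** (Guan and Chu [4]). Choose $x_{[0]}\in\mathcal M$. Sweep $p$ transforms $x_{[p]}$ into $x_{[p+1]}$ as follows, with all matrices evaluated at the current state.

1. *SVD steps.* For each pair $(\ell,\ell+1)$ in order, and for all $r$, replace $(\mathbf u_r^{(\ell)},\mathbf u_r^{(\ell+1)})$ by a singular pair of $C_r^{(\ell)}$ for its largest singular value. Choose the sign so that the first entry of $\mathbf u_r^{(\ell)}$ is nonnegative.
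2. *Polar steps.* For $\ell=m+1,\dots,k$, compute a polar decomposition $A^{(\ell)}=U'S$ and replace $U^{(\ell)}$ by $U'$.

A *run* is any sequence obtained in this way, with arbitrary choices where a decomposition is not unique. A polar step *moves* if it changes its factor.

We record the gain in each kind of step. Primes denote new values.

(i) An SVD step replaces $\lambda_r=\mathbf a^\top C\mathbf b$ by $\sigma_1\ge|\lambda_r|$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $C$. Suppose that $\alpha=\langle\mathbf a,\mathbf a'\rangle$ and $\beta=\langle\mathbf b,\mathbf b'\rangle$ are nonnegative. Then

$$\lambda_r\le\sigma_1\alpha\beta+\sigma_2\sqrt{(1-\alpha^2)(1-\beta^2)}\le\sigma_1\alpha\beta+\sigma_2(1-\alpha\beta).$$

Since $\alpha\beta\le(\alpha+\beta)/2$, it follows that

$$\lambda_r'-\lambda_r\ge\frac{\sigma_1-\sigma_2}{4}\big(\|\mathbf a'-\mathbf a\|^2+\|\mathbf b'-\mathbf b\|^2\big). \tag{3.1}$$

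(ii) In a polar step, $\sum_r\lambda_r(\lambda_r'-\lambda_r)=\langle U'-U,A\rangle$. Lemma 2.3 gives

$$f(x')-f(x)=\sum_r(\lambda_r'-\lambda_r)^2+\|(U'-U)S^{1/2}\|_F^2. \tag{3.2}$$

## 4. Convergence

### 4.1. The objective function and limit chains

No step decreases $f$, and $f\le\|T\|_F^2$. Hence the objective values converge [4, Theorem 4.1], and the gains tend to zero.

Take indices $p_j\to\infty$. By compactness and a diagonal argument, we may pass to a subsequence along which all states of sweep $p_j+p$ converge, for every $p\in\mathbb Z$. The limits form a doubly infinite sequence of states, divided into sweeps indexed by $p$. We call it a *limit chain*.

**Lemma 4.1.** *Along a limit chain each weight $\lambda_r$ is constant and nonnegative. If all weights are positive, the following hold.*

(i) *In an SVD step, the old and the new vectors of column $r$ are singular pairs of $C_r^{(\ell)}$ for its largest singular value, which is $\lambda_r$.*

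(ii) *In a polar step, $A=A^{(\ell)}$ is the same before and after the step, and*

$$A=US=U'S,\qquad S\succeq0,\qquad S_{rr}=\lambda_r^2. \tag{4.1}$$

*In particular, the mode is critical at both states, $\operatorname{rank}(U'-U)\le R-1$, and the step does not move if $A$ has full column rank. If $\mathbf u_r'\ne\mathbf u_r$, these two vectors are not parallel.*

*Proof.* All gains vanish in the limit. Thus an SVD step replaces $\lambda_r$ by $|\lambda_r|$, and by (3.2) a polar step preserves $\lambda_r$. Every state is preceded by an SVD step, so the weights are nonnegative and constant.

Both pairs in an SVD step therefore maximize $\mathbf a^\top C\mathbf b$, which gives (i). In a polar step, $A=U'S$ passes to the limit, and (3.2) gives $(U'-U)S=0$. Then $S=U^\top A$ has the stated diagonal. Finally, $\langle\mathbf v_r,\mathbf u_r\rangle=\langle\mathbf v_r,\mathbf u_r'\rangle=\lambda_r>0$ excludes $\mathbf u_r'=-\mathbf u_r$. ∎

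### 4.2. The SVD steps of one sweep

A *bridge* for $T$ consists of positive numbers $\lambda_1,\dots,\lambda_R$ and states $y=x_0,x_1,\dots,x_q=z$ with the following properties.

- The states $x_{j-1}$ and $x_j$ differ only in the $j$th pair $(\ell,\ell+1)$.
- For each $j$ and $r$, the old vectors $(\mathbf a,\mathbf b)$ and the new vectors $(\mathbf a',\mathbf b')$ are singular pairs of $C_r^{(\ell)}(x_j)$ for $\lambda_r$.
- Every orthogonal mode is critical at $y$ or at $z$.

Evaluating $\mathbf a^\top C_r^{(\ell)}\mathbf b'$ in two ways gives $\langle\mathbf a,\mathbf a'\rangle=\langle\mathbf b,\mathbf b'\rangle$. Hence either $(\mathbf a',\mathbf b')=\pm(\mathbf a,\mathbf b)$, or

$$\langle\mathbf a,\mathbf a'\rangle=\langle\mathbf b,\mathbf b'\rangle\in(-1,1). \tag{4.2}$$

In the second case we say that column $r$ *jumps* at step $j$.

**Lemma 4.2.** *Assume $\mu\ge3$ or (1.2). For generic $T$ the following hold.*

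(i) *In any bridge, if an orthogonal mode $\ell$ is critical at $x\in\{y,z\}$, then $A^{(\ell)}(x)$ has full column rank.*

(ii) *A bridge has no jumps if all orthogonal modes are critical at $z$ and mode $k$ is also critical at $y$.*

(iii) *At a stationary point with positive weights, $\lambda_r$ is a simple singular value of $C_r^{(\ell)}$ for every pair and every $r$. Moreover, all vectors in the free modes have nonzero first entry, and the Hessian of $f$ on $\mathcal M$ is nonsingular.*

*Proof.* We regard the data $\omega=(\lambda,x_0,\dots,x_q)$ as parameters. For fixed $\omega$, the bridge conditions are affine equations in $T$.

Let $g_r$ and $g_r'$ be the values of $\lambda_r\bigotimes_{i\le m}\mathbf u_r^{(i)}$ at $y$ and at $z$. When $\mu=2$, define a graph $\Gamma$ on the columns by joining $r\ne s$ whenever $\{\pm g_r,\pm g_r'\}$ meets $\{\pm g_s,\pm g_s'\}$.

Fix the positions of the jumps and, when $\mu=2$, the graph $\Gamma$. Also assign each orthogonal mode to one of the endpoints $y,z$, where it is required to be critical. There are finitely many such choices, so we may treat each separately. Let $\mathcal A_\omega$ be the affine space of tensors satisfying the resulting equations. Only nonempty spaces need to be considered.

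*Step 1: the number of parameters.* Given either of the two singular pairs in (4.2), the other ranges over a set of dimension $I_\ell+I_{\ell+1}-3$. The weight and the free vectors of column $r$ therefore depend on at most

$$\nu_r=\nu+\sum_{\text{jumps of column }r}(I_\ell+I_{\ell+1}-3)$$

parameters. If the weight and the free vectors at one endpoint are prescribed up to signs, at most $\nu_r-\nu$ parameters remain. Altogether $\omega$ ranges over a set of dimension at most

$$d=\sum_r\nu_r+\sum_{\ell>m}\Big(R(I_\ell-R)+\binom R2\Big).$$

*Step 2: the singular pair equations.* Extend the columns of each $U^{(\ell)}$, $\ell>m$, to an orthonormal basis. This divides $T$ into blocks in $\bigotimes_{i\le m}\mathbb R^{I_i}$, indexed by $\mu$-tuples. The singular pair equations of column $r$ involve only the diagonal block $(r,\dots,r)$. We claim that they have rank at least $\nu_r$.

The equations of step $j$ prescribe the inner products of this block with a space $\Pi_j$. This space is the tensor product of the current vectors in the other free modes with

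$$\operatorname{span}(\mathbf a,\mathbf a')\otimes\mathbb R^{I_{\ell+1}}+\mathbb R^{I_\ell}\otimes\operatorname{span}(\mathbf b,\mathbf b').$$

Its dimension is $I_\ell+I_{\ell+1}-1$ without a jump. A jump increases it by $I_\ell+I_{\ell+1}-3$.

If the $j$th pair is disjoint from the earlier ones, every element of $\Pi_1+\dots+\Pi_{j-1}$ has the factor $\mathbf a\otimes\mathbf b$. This sum then meets $\Pi_j$ in dimension at most one. For the overlapping pair $(m-1,m)$, every element of the sum has the factor $\mathbf b$ in mode $m$, so the intersection has dimension at most $I_{m-1}$. Adding the increments gives $\dim\sum_j\Pi_j\ge\nu_r$, as claimed.

*Step 3: the criticality equations.* Criticality of mode $\ell$ consists of two groups of homogeneous equations.

First, the columns of $A^{(\ell)}$ lie in the range of $U^{(\ell)}$. These are $R(I_\ell-R)$ nontrivial equations. Each involves its own block, which has exactly one index greater than $R$.

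Second, $U^{(\ell)\top}A^{(\ell)}$ is symmetric. Let $B_{rs}^\ell$ be $\bigotimes_{i>m}\mathbf u_r^{(i)}$ with $\mathbf u_r^{(\ell)}$ replaced by $\mathbf u_s^{(\ell)}$. If the mode is assigned to $y$, the equations are

$$\langle T,\ g_r\otimes B_{rs}^\ell-g_s\otimes B_{sr}^\ell\rangle=0,\qquad r<s. \tag{4.3}$$

If it is assigned to $z$, then $g'$ replaces $g$. For $\mu\ge3$, different equations (4.3) involve disjoint sets of blocks. Hence $\operatorname{codim}\mathcal A_\omega\ge d$.

For $\mu=2$, put $B=B_{rs}^k=B_{sr}^{k-1}$ and $B'=B_{sr}^k=B_{rs}^{k-1}$. Exactly two equations involve these two blocks. Their coefficient tensors are

$$\hat g_r\otimes B-\hat g_s\otimes B',\qquad \tilde g_r\otimes B'-\tilde g_s\otimes B,$$

where each of $\hat g,\tilde g$ is $g$ or $g'$. If they are proportional, then $\hat g_r=\tau\tilde g_s$ and $\hat g_s=\tau\tilde g_r$ for some $\tau$. Taking norms gives $|\tau|=1$, so $r$ and $s$ are adjacent in $\Gamma$. Thus the codimension is at least $d$ minus the number of edges.

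A connected component of $\Gamma$ with $n\ge2$ vertices has at most $\binom n2$ edges. On the other hand, choosing its columns successively along a spanning tree saves $(n-1)\nu$ parameters in Step 1. Since $n\le R<2\nu$, we have $(n-1)\nu>\binom n2$. By Lemma 2.1, a generic tensor has no bridge for which $\Gamma$ has an edge.

From now on we may assume that $\Gamma$ has no edges when $\mu=2$. Then $\operatorname{codim}\mathcal A_\omega\ge d$ in all cases.

*Step 4: proof of (i).* Assign mode $\ell$ to $x$. Deleting all nondiagonal blocks of a tensor in $\mathcal A_\omega$ gives another tensor in $\mathcal A_\omega$. For that tensor, $U^{(\ell)\top}A^{(\ell)}(x)=\operatorname{diag}(\lambda_r^2)$. Thus $\det(U^{(\ell)\top}A^{(\ell)}(x))$ is a nonzero polynomial on $\mathcal A_\omega$, and Lemma 2.1 applies.

*Step 5: proof of (ii).* Assign mode $k$ to $y$ and the other orthogonal modes to $z$. Suppose that column $r$ jumps. Then $g_r$ and $g_r'$ have nonparallel factors in at least two modes. Indeed, a jump changes the directions in both modes of its pair, and if both overlapping steps jump we can use modes $m-2$ and $m$.

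Choose $s\ne r$, and put $B=B_{rs}^k$ and $B'=B_{sr}^k$. Criticality of mode $k$ at $z$ gives a further equation, with coefficient tensor

$$\varphi'=g_r'\otimes B-g_s'\otimes B'.$$

By Lemma 2.1 it suffices to show that this equation is independent of the earlier ones on these two blocks.

For $\mu\ge3$ the only earlier one has coefficient tensor $\varphi=g_r\otimes B-g_s\otimes B'$, and $g_r'$ is not parallel to $g_r$. For $\mu=2$ there is also $\chi=g_r'\otimes B'-g_s'\otimes B$. A relation $\varphi'=\alpha\varphi+\beta\chi$ would give

$$\beta g_s'=\alpha g_r-g_r',\qquad \beta g_r'=\alpha g_s-g_s'.$$

The first equation and Lemma 2.2 force $\alpha=0$. Then $\beta^2=1$ and $g_r'=\pm g_s'$, which is impossible because $\Gamma$ has no edges.

*Step 6: proof of (iii).* A stationary point $x$ with positive weights gives a constant bridge, for which $d=R+\dim\mathcal M$. Requiring one of its free vectors to have first entry zero lowers the number of parameters below $d$. This is therefore excluded for generic $T$.

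For the other assertions we exhibit polynomials on $\mathcal A_\omega$ that do not vanish at $X=\sum_r\lambda_rH_r\in\mathcal A_\omega$.

Put $D=C_r^{(\ell)}-\lambda_r\mathbf u_r^{(\ell)}\mathbf u_r^{(\ell+1)\top}$. The singular value $\lambda_r$ is simple exactly when $\det(\lambda_r^2I-D^\top D)\ne0$. This holds at $T=X$, where $D=0$.

For tangent vectors $\xi$ at $x$, put $J\xi=\sum_r\lambda_r\,dH_r(\xi)$. The space $\mathcal A_\omega$ is defined by $\langle T,H_r\rangle=\lambda_r$ for all $r$ and $T\perp\operatorname{range}J$. Its codimension is at least $R+\dim\mathcal M$, so $J$ is injective. For $T=X$ we have

$$f(x')=\|X\|_F^2-\Big\|X-\sum_r\lambda_r(x')H_r(x')\Big\|_F^2.$$

Also $d\lambda_r=\langle X,dH_r\rangle=0$ at $x$, because $\|H_r\|_F=1$ and $\mu\ge2$. The Hessian is therefore the nonsingular form $-2\|J\xi\|_F^2$. Its determinant is a nonzero polynomial on $\mathcal A_\omega$, and Lemma 2.1 completes the proof. ∎

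**Lemma 4.3.** *Let $T$ satisfy the conclusions of Lemma 4.2. Suppose that a run has a limit chain with positive weights in which the polar steps of modes $m+1,\dots,k-2$ do not move in sweep $0$. Let $y$ be the initial state of that sweep.*

*Then $y$ is a nondegenerate stationary point, the run satisfies Assumption A, and $\|x_{[p]}-y\|=O(\gamma^p)$ for some $\gamma<1$ depending only on $T$ and $y$.*

*Proof.* Let $z$ be the state after the SVD steps of sweep $0$. By Lemma 4.1, mode $k$ is critical at $y$, and modes $m+1,\dots,k-1$ are critical at $z$. So these SVD steps form a bridge. By Lemma 4.2(i), the step of mode $k-1$ does not move either. Hence mode $k$ is critical at $z$.

By Lemma 4.2(ii), the SVD steps can only change the signs of both vectors in a pair. It follows that $y$ is stationary, that $A^{(\ell)}(y)=A^{(\ell)}(z)=U^{(\ell)}S^{(\ell)}$ with $S^{(\ell)}\succ0$ for $\ell>m$, and that $\lambda_r$ is the largest singular value of $C_r^{(\ell)}(y)$ for every pair. Lemma 4.2(iii) shows that these singular values are simple and that $y$ is nondegenerate.

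At the end of each sweep, $\mathbf u_r^{(\ell)}$ has nonnegative first entry for every pair $(\ell,\ell+1)$. At $y$ these entries are positive by Lemma 4.2(iii). Thus every step is single-valued and continuous near $y$, and fixes $y$. Let $\Phi$ be the resulting sweep map.

For $x$ near $y$, let $L$ be the sum of the step lengths in the sweep starting at $x$. By (3.1) and (3.2), $f(\Phi x)-f(x)$ is at least a positive constant times $L^2$.

After an SVD step, the Riemannian gradient vanishes in the modes just updated. After a polar step it is $O(L)$ in the mode just updated, because $U'S$ is normal at $U'$ and $A^{(\ell)}$ has changed by $O(L)$. The gradient is Lipschitz, so $\|\operatorname{grad}f(x)\|=O(L)$. Nondegeneracy now gives $\|x-y\|=O(L)$. Hence there are constants $0<c<C$ and a neighborhood $\mathcal B$ of $y$ on which

$$f(\Phi x)-f(x)\ge c\|x-y\|^2,\qquad |f(y)-f(x)|\le C\|x-y\|^2.$$

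Put $\varepsilon_p=f(y)-f(x_{[p]})$, which decreases to zero. If $x_{[p]}\in\mathcal B$, then

$$c\|x_{[p]}-y\|^2\le\varepsilon_p-\varepsilon_{p+1}\le\varepsilon_p\le C\|x_{[p]}-y\|^2. \tag{4.4}$$

For large $p$, this forces $x_{[p]}$ to be so close to $y$ that $x_{[p+1]}\in\mathcal B$. Since $y$ is an accumulation point, the run eventually stays in $\mathcal B$.

Now (4.4) gives $\varepsilon_{p+1}\le(1-c/C)\varepsilon_p$, and the asserted rate follows with $\gamma=\sqrt{1-c/C}$. The intermediate states also converge to $y$, so Assumption A holds. ∎

For $\mu=2$ the hypothesis on polar steps in Lemma 4.3 is empty. For $\mu\ge3$ we verify it by examining many sweeps at once.

### 4.3. Three or more orthonormal factors

Fix a limit chain with positive weights. A *window* is a finite sequence of consecutive states that includes the inputs and outputs of all SVD steps of some sweep. For each mode $i$ define two spaces:

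- $E_i$ is spanned by the vectors $\mathbf u_r^{(i)}$ at all states of the window.
- $F_i$ is spanned by the tensors $\mathbf w_r^{(i)}$ at those states of the window that are the input or output of a step updating mode $i$.

Write $e_i=\dim E_i$ and $\rho_i=\dim F_i$. By Lemma 4.1, $\mathscr T_iF_i\subset E_i$, with equality in the free modes. At each state the $R$ tensors $\mathbf w_r^{(i)}$ are orthonormal. Consequently,

$$\rho_i\ge e_i\quad(i\le m),\qquad \rho_i\ge R\quad(i>m). \tag{4.5}$$

The first inequality is strict if $\mathscr T_i$ is not injective on $F_i$.

**Lemma 4.4.** *Fix a positive integer $K$. For generic $T$, every window in which each $E_i$ and each $F_i$ has at most $K$ distinct generators of the above form satisfies*

$$\Delta:=\sum_{i=1}^kI_i(\rho_i-e_i)\le kK^2.$$

*Proof.* Fix the numbers $e_i,\rho_i$ and the pattern in which the vectors form the generators of the $F_i$. There are finitely many choices. The subspaces $E_i$ and the vectors in them depend on at most $\sum_ie_i(I_i-e_i+K)$ parameters.

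The inclusion $\mathscr T_iF_i\subset E_i$ says that $T$ is orthogonal to $E_i^\perp\otimes F_i$, with the modes in their proper order. These $k$ spaces are mutually orthogonal, because $F_i\subset\bigotimes_{j\ne i}E_j$. They therefore impose $\sum_i(I_i-e_i)\rho_i$ independent equations.

By Lemma 2.1, for generic $T$ this number cannot exceed the number of parameters. Rearranging gives

$$\Delta\le\sum_ie_i(K+\rho_i-e_i)\le\sum_ie_i(2K-e_i)\le kK^2.\qquad∎$$

The next lemma shows that new directions in one orthogonal mode create a strictly larger number of new directions in the spaces $F_i$ of the others. Put $\theta=R/(R-1)$.

**Lemma 4.5.** *Let $\mu\ge3$, and let $i\ne j$ be orthogonal modes. Consider finitely many successive steps of mode $i$ in a limit chain with positive weights. Let $F$ be spanned by the tensors $\mathbf w_r^{(i)}$ at these steps, and $E$ by their factors $\mathbf u_r^{(j)}$. Then*

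$$\dim F-R\ge\theta(\dim E-R).$$

*Proof.* For one step both sides vanish. Now add one more step. Since the previous step of mode $i$, the factor of mode $j$ has undergone one polar step, from $U$ to $U'$.

Let $P$ be the orthogonal projector onto the complement of the old space $E$. Then $\dim E$ increases by $c=\operatorname{rank}(PU')$, and we may assume $c>0$. Let $s$ be the number of nonzero columns of $PU'$.

By (4.1), $PU'S=PUS=0$. If the nonzero columns of $PU'$ were independent, the corresponding rows of $S$ would vanish, contrary to $S_{rr}>0$. Thus $c+1\le s\le R$, which implies $s\ge\theta c$.

Applying $P$ in mode $j$ annihilates the old space $F$. Exactly $s$ of the new tensors have nonzero images. These images are mutually orthogonal, because their factors in a third orthogonal mode are. Hence $\dim F$ increases by at least $s$. ∎

**Lemma 4.6.** *Assume (1.3). For generic $T$, no polar step moves in any limit chain with positive weights.*

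*Proof.* Take $T$ as in Lemmas 4.2 and 4.4, with $K=\lfloor15R^2\ln(2R)\rfloor$. By (1.3), no window with at most $K$ generators per space can have $\Delta\ge\min_iI_i$. Put $W=\sum_{j>m}I_j$.

*Case 1: $I_j\le W/2$ for all $j>m$.* Suppose that a polar step moves, and number the sweeps so that it lies in sweep $0$.

For $N\ge0$, let $\mathcal W_N$ be the window from the initial state of sweep $-N$ to the final state of sweep $N$. For $j>m$, let $d_j(N)=e_j-R$ in this window. Let $\psi(N)$ be the sum of the two largest of the numbers $d_j(N)$. By Lemma 4.1(ii),

$$\psi(N)-\psi(N-1)\le4(R-1).$$

We first find an integer $N$ such that

$$1\le N<3+2R\ln(2R-2),\qquad \psi(N)\le\theta\psi(N-1). \tag{4.6}$$

Suppose that the last inequality fails for $N=1,\dots,M$, where $M\ge2$. Then $\psi(1)\ge1$, and

$$\theta^{M-2}\le\psi(M-1)<(R-1)\big(\psi(M)-\psi(M-1)\big)\le4(R-1)^2.$$

Since $\ln\theta\ge1/R$, we obtain $M<2+2R\ln(2R-2)$. This proves (4.6).

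We use the window $\mathcal W_N$. Each of its spaces has at most $3R(2N+2)$ generators. This is at most $K$, because $8+4R\ln(2R-2)\le5R\ln(2R)$ for $R\ge2$.

Let $i\ne j$ be orthogonal modes. Every value of $U^{(j)}$ in $\mathcal W_{N-1}$ is used by a step of mode $i$ in $\mathcal W_N$. Lemma 4.5 gives

$$\rho_i-R\ge\theta\max_{j>m,\ j\ne i}d_j(N-1).$$

For any numbers $(d_j)_{j>m}$ whose two largest values are $d'\ge d''$, the bounds $I_j\le W/2$ imply

$$\sum_{j>m}I_jd_j\le\frac W2(d'+d'')\le\sum_{i>m}I_i\max_{j>m,\ j\ne i}d_j.$$

Therefore

$$\sum_{i>m}I_i(\rho_i-e_i)\ge\frac W2\big(\theta\psi(N-1)-\psi(N)\big)\ge0.$$

The moving step changes the direction of some column $r$. Consider $\mathbf w_r^{(1)}$ just after the first SVD step of sweep $0$ and just before the first SVD step of sweep $1$. These two elements of $F_1$ are not parallel, but $\mathscr T_1$ maps both to the same vector $\lambda_r\mathbf u_r^{(1)}$. Hence $\rho_1>e_1$. Together with (4.5), this gives $\Delta\ge I_1$, a contradiction.

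*Case 2: $I_\ell>W/2$ for some $\ell>m$.* Consider a window running from the output of a step of mode $\ell$ to the input of the next such step. It contains one step of every other orthogonal mode and the SVD steps of one sweep. It has at most $3R\le K$ generators per space, and $e_\ell=R$.

Suppose that the step of an orthogonal mode $j\ne\ell$ moves in this window. Let $c$ be the maximum of $e_i-R$ over the orthogonal modes $i\ne\ell$. By Lemma 4.5, $\rho_\ell-R\ge\theta c$.

If $\rho_\ell>R$, then $\rho_\ell-R\ge c+1$, since $\theta>1$. By (4.5),

$$\Delta\ge(c+1)I_\ell-c(W-I_\ell)\ge I_\ell,$$

a contradiction.

If $\rho_\ell=R$, then $c=0$, and every term of $\Delta$ is nonnegative. Choose a column $r$ whose direction in mode $j$ changes. The tensor $\mathbf w_r^{(\ell)}$ at the last state lies in the span of the tensors $\mathbf w_s^{(\ell)}$ at the first state. Since $\mu\ge3$, Lemma 2.2 shows that it is parallel to one of them, and necessarily $s\ne r$.

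Mode $1$ is updated exactly once in the window. In that step, the new $\mathbf u_r^{(1)}$ is therefore parallel to the old $\mathbf u_s^{(1)}$. The new $\mathbf w_r^{(1)}$ and the old $\mathbf w_s^{(1)}$ are then orthogonal elements of $F_1$ with parallel images under $\mathscr T_1$. Thus $\rho_1>e_1$ and $\Delta\ge I_1$, again a contradiction.

We have shown that only steps of mode $\ell$ can move. In each of these windows, modes $\ell,\dots,k$ are therefore critical just before the SVD steps, and modes $m+1,\dots,\ell$ are critical just after them. So the SVD steps form a bridge whose endpoint $y$ is the first state of the window. By Lemma 4.2(i), $A^{(\ell)}(y)$ has full column rank. Hence the step of mode $\ell$ that produced $y$ does not move either. ∎

### 4.4. Convergence of iterates

**Theorem 4.7.** *Let $R\ge2$ and $2\le\mu\le k-2$. If $\mu=2$, assume $R<2\nu$. For every $T$ outside a proper algebraic subset of $\mathbb R^{I_1\times\cdots\times I_k}$, there is $\gamma\in(0,1)$ with the following property. A run of Algorithm 1 satisfies Assumption A and converges to a nondegenerate stationary point $x_*$ of (1.1) with positive weights, with*

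$$\|x_{[p]}-x_*\|=O(\gamma^p),$$

*in each of the following cases.*

(a) *Condition (1.4) holds, together with (1.2) or (1.3). The run is arbitrary.*

(b) *Condition (1.2) or (1.3) holds, and $\min_r|\lambda_r(x_{[p]})|$ does not tend to zero.*

(c) *We have $\mu\ge3$, and along some subsequence of sweeps the matrices decomposed in the polar steps of modes $m+1,\dots,k-2$ converge to matrices of full column rank.*

*Proof.* Remove the exceptional set of Lemma 4.2 and, if (1.3) holds, that of Lemma 4.6. In each case we verify the hypothesis of Lemma 4.3.

In case (b), choose a limit chain along a subsequence on which $\min_r|\lambda_r|$ is bounded away from zero. Its weights are positive. Nothing more is required if $\mu=2$, and Lemma 4.6 applies if $\mu\ge3$.

In case (c), form a limit chain along the given subsequence. Full column rank of $A^{(m+1)}$ implies that all weights are positive. By Lemma 4.1(ii), the specified steps do not move in sweep $0$.

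In case (a), the equation $C_r^{(1)}=0$ imposes $I_1I_2$ independent linear conditions on $T$. The unit vectors defining it depend on $\sum_{i\ge3}(I_i-1)$ parameters. By (1.4) and Lemma 2.1, after removing one more proper algebraic set, $C_r^{(1)}$ is nonzero at every state. Its largest singular value is then bounded below by a positive constant, by compactness. Every limit chain therefore has positive weights, and case (b) applies.

Finally, the stationary points with positive weights form a semialgebraic set, and each is isolated by Lemma 4.2(iii). There are thus finitely many. The rate in Lemma 4.3 can consequently be chosen to depend only on $T$. ∎

## 5. Examples

*The format tested in [4].* The experiments there use tensors of size $20\times16\times10\times32$ with $\mu=2$ and $R=5$. Here $\nu=35$, and (1.4) reads $320>40$. If $T$ is drawn from any distribution with a density, then with probability one every run converges linearly and satisfies Assumption A. This includes low-rank tensors perturbed by Gaussian noise.

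*Cubical tensors.* Let $I_1=\dots=I_k=n$. For $\mu=2$ and $4\le k\le n+3$, Theorem 4.7(a) applies to every rank $2\le R\le n$. For $3\le\mu\le k-2$, it applies whenever $n>225kR^4\ln^2(2R)$, since (1.4) is then automatic.

*Condition (1.4) cannot simply be omitted from (a).* Let $k=4$, $\mu=2$, $I_3\ge R+1$, and $I_4\ge I_1I_2+R$. Then every tensor has a nonconvergent run.

To construct it, start with $C_R^{(1)}=0$. This is possible because it requires $\mathbf u_R^{(4)}$ to satisfy only $I_1I_2+R-1$ homogeneous linear equations, including orthogonality to the other columns. The SVD step leaves $\lambda_R=0$.

When $\lambda_R=0$, the last column of a polar factor may be any unit vector orthogonal to the other columns. In mode $3$, choose it orthogonal to $\mathbf v_R^{(3)}$, so that $\lambda_R$ remains zero. In mode $4$, choose it so that $C_R^{(1)}=0$ again, with the sign that makes its inner product with its predecessor nonpositive. Then $\mathbf u_R^{(4)}$ moves by at least $\sqrt2$ in every sweep.

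## 6. Conclusion

For $R\ge2$ and $2\le\mu\le k-2$, under (1.4) and either (1.2) or (1.3), Assumption A holds for every run on a generic tensor. The SVD-based algorithm then converges linearly without a proximal correction. Several questions remain.

- The bound (1.3) is large and is not claimed to be sharp. For $\mu\ge3$ and smaller dimensions, we have proved only the conditional statement in Theorem 4.7(c).
- The cases $\mu=1$ and $\mu\ge k-1$ are not treated here, nor is $\mu=2$ with $R\ge2\nu$.
- We have not shown that the limit is a local maximizer, and we have no explicit bound on $\gamma$ in terms of $T$ and $R$.
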